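# Deciding Unique Characterisability of Temporal Queries Mediated by an Ontology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some temporal path queries mediated by a description logic ontology are determined by finitely many data examples, and others are not. We ask whether one can tell which is which. For path queries composed of $\mathcal{ELI}$-concepts, the problem is in polynomial time for $\mathcal{ELH}$ ontologies and 2ExpTime-complete for $\mathcal{ELI}$ and $\mathcal{ELHI}$. For $\mathcal{ALC}$ it is undecidable, even with a fixed ontology and a single temporal operator. Under the same fixed ontology, no algorithm learns the uniquely characterisable queries using membership queries, although a characterisation of each of them can be computed.

## 1 Introduction

A finite set of positive and negative examples uniquely characterises a query if no other query in the class under consideration fits it. Such sets help to explain queries to users, and a class of queries can be learned with membership queries only if they exist (ten Cate and Dalmau 2022). For temporal queries they often do not. For instance, no finite example set separates $\Diamond(A\land B)$ from all the queries that ask for a long non-strict alternation of $A$ and $B$ (Fortin et al. 2022).

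Jung, Ryzhikov, Wolter and Zakharyaschev (2024) located the source of this failure for temporal path queries composed of tree-shaped conjunctive queries (ELIQs) and mediated by an $\mathcal{ALCHI}$ ontology $\mathcal O$. Such a query is uniquely characterisable iff it is *safe*. Safety requires that certain ELIQs in the query are not *meet-reducible*, that is, not equivalent wrt $\mathcal O$ to a conjunction of two strictly weaker ELIQs.

This criterion quantifies over all ELIQs, and the two conjuncts need not be visible in the query. For example, $\exists S.(G\land I)$ is equivalent to $B\land\exists S.I$ wrt $\{\exists S.G\sqsubseteq B,\ I\sqcap\exists S^-.B\sqsubseteq G\}$. Jung et al. decide meet-reducibility for two *DL-Lite* dialects by means of finite frontiers, but also show that these fail to exist already for $\mathcal{EL}$. This leads to our question: *given an ontology and a temporal query, can one decide whether the query has a unique characterisation?* We obtain the following results.

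**Undecidability.** For $\mathcal{ALC}$ the answer is no. We construct one $\mathcal{ALC}$ ontology for which unique characterisability of queries $\Diamond r$, with $r$ an ELIQ, is $\Pi^0_1$-complete. This holds even though containment is decidable in ExpTime and every satisfiable ELIQ $r$ is itself uniquely characterisable.

**Horn ontologies.** Without disjunction, the problem is decidable whether or not frontiers exist. Its complexity depends on the presence of inverse roles in the ontology.

| Ontology language | Deciding unique characterisability |
|---|---|
| $\mathcal{EL}$, $\mathcal{ELH}$ | in PTime (Theorem 4) |
| $\mathcal{ELI}$, $\mathcal{ELHI}$ | 2ExpTime-complete (Theorem 3) |
| $\mathcal{ALC}$ to $\mathcal{ALCHI}$ | $\Pi^0_1$-complete (Theorem 2) |

**Learning.** Computable characterisations usually yield a learner, which enumerates the candidates and tests their characterisations. This fails for safe queries under our $\mathcal{ALC}$ ontology. Each of them has a computable exponential-size characterisation, yet no algorithm learns the class with membership queries, whatever its running time (Theorem 5).

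The longer proofs for Sections 4 and 6 are given in the appendix.

## 2 Related Work

The closest work is that of Jung et al. (2024), which extends the ontology-free theory of Fortin et al. (2022). They show that meet-reducibility is in PTime for $\textit{DL-Lite}^-_{\mathcal F}$ and coNP-complete for $\textit{DL-Lite}_{\mathcal H}$. We know of no earlier result on this problem for more expressive languages.

Finite characterisations of concepts and ontologies are studied by Funk, Jung and Lutz (2022), ten Cate, Koudijs and Ozaki (2024), and Funk, Hosemann and Lutz (2026), who ask which languages admit them. Ryzhikov, Wolter and Zakharyaschev (2026) study whether a *given* example set has a unique fitting temporal query, without ontologies. Kriegel (2019) investigates the lattice of $\mathcal{EL}$-concepts.

Computations have been encoded in witness queries to prove undecidability of query inseparability in $\mathcal{ALC}$ (Botoeva et al. 2019) and of concept separability in $\mathcal{ELI}$ (Funk et al. 2019). We borrow this idea, together with reasoning by cases in tree-shaped queries (Schaerf 1993). Those problems compare several knowledge bases or examples. Ours has a single query, and its conjuncts may use every symbol of the ontology. Section 4 deals with this difficulty, playing a role similar to the hiding technique of Botoeva et al. (2019).

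Our upper bounds use the type structures of Bienvenu et al. (2014), games on canonical models in the spirit of Botoeva et al. (2016), and a minimality argument of Funk, Jung and Lutz (2022).

## 3 Ontologies, Temporal Queries and Safety

A *role* $R$ is a role name $P$ or its inverse $P^-$. An $\mathcal{ALCHI}$ *ontology* is a finite set of role inclusions $R\sqsubseteq R'$ and concept inclusions $C\sqsubseteq C'$, where concepts are built from concept names using Booleans, $\exists R$ and $\forall R$ (Baader et al. 2017). In $\mathcal{ELHI}$, only $\top,\bot,\sqcap$ and $\exists R$ are available. Omitting $\mathcal H$ excludes role inclusions and omitting $\mathcal I$ excludes inverses. As usual, $\mathcal{ELH}$ has no $\bot$.

*ELIQs* are given by $r::=\top\mid A\mid\exists R.r\mid r\land r'$. We treat them as concepts, and write $\hat r$ for the tree of $r$, viewed as an interpretation or a data instance. Thus $y\in r^{\mathcal I}$ iff some homomorphism $\hat r\to\mathcal I$ sends the root to $y$. Every ELIQ is a conjunction of *factors*, that is, ELIQs of the form $A$ or $\exists R.r$.

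We write $r\models_{\mathcal O}r'$ if $r^{\mathcal I}\subseteq r'^{\mathcal I}$ in all models $\mathcal I$ of $\mathcal O$. This relation, like concept satisfiability, is decidable in ExpTime (Tobies 2001). If in addition $r'\not\models_{\mathcal O}r$, then $r'$ is *strictly weaker* than $r$. A satisfiable $r$ is *meet-reducible* wrt $\mathcal O$ if $r\equiv_{\mathcal O}r_1\land r_2$ for some strictly weaker ELIQs $r_1,r_2$. Consequences of a satisfiable $r$ use only symbols of $\mathcal O$ and $r$, so other symbols can be ignored.

The class $\mathit{LTL}_p^{\bigcirc\Diamond\Diamond_r}(\mathrm{ELIQ})$, denoted $\mathcal C$ below, consists of the *path queries*
$$q=r_0\land\boldsymbol o_1(r_1\land\boldsymbol o_2(r_2\land\dots\land\boldsymbol o_nr_n)),$$
where the $r_i$ are ELIQs and each $\boldsymbol o_i$ is $\bigcirc$ (next), $\Diamond$ (later) or $\Diamond_r$ (now or later). We call $q$ *satisfiable* if all the $r_i$ are.

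A *temporal data instance* is a sequence $\mathcal D=\mathcal A_0\dots\mathcal A_k$ of finite sets of facts. We put $\max(\mathcal D)=k$ and $\mathcal A_\ell=\emptyset$ for $\ell>k$. An ELIQ $r$ holds for $a$ at time $\ell$ if $\mathcal O,\mathcal A_\ell\models r(a)$. The pair $(\mathcal D,a)$ is a *positive example* for $q$ if $q$ holds for $a$ at time $0$ or some $\mathcal A_\ell$ is inconsistent with $\mathcal O$. Otherwise it is *negative*. Queries with the same positive examples are *equivalent*. We call $q$ *uniquely characterisable* wrt $\mathcal O$ if there is a finite set of examples such that every query in $\mathcal C$ agreeing with $q$ on this set is equivalent to $q$.

Write $q$ as $q_0\mathcal R_1q_1\dots\mathcal R_mq_m$, where each *block* $q_i$ is a sequence of ELIQs joined by $\bigcirc$ and each $\mathcal R_i$ is a non-empty sequence of $\Diamond$ and $\Diamond_r$. A block consisting of one ELIQ is *primitive*. The query is in *normal form* if:

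- no ELIQ that starts or ends a block is equivalent to $\top$, except possibly $r_0$;
- each $\mathcal R_i$ is a single $\Diamond_r$ or contains only $\Diamond$;
- whenever $\mathcal R_{i+1}=\Diamond_r$, $q_i$ ends with $r$ and $q_{i+1}$ starts with $r'$, we have that $r\land r'$ is satisfiable, $r\not\models_{\mathcal O}r'$ if $q_{i+1}$ is primitive, and $r'\not\models_{\mathcal O}r$ if $q_i$ is primitive and $i>0$.

A *lone conjunct* is a meet-reducible primitive block $q_i$ with $i>0$. A satisfiable query is *safe* if it is equivalent to one in normal form without lone conjuncts. We rely on the following (Lemma 4, Theorems 9 and 10, and the proof of Theorem 9 in the arXiv version of the cited paper).

**Theorem 1 (Jung et al. 2024).** *Let $\mathcal O$ be an $\mathcal{ALCHI}$ ontology and $q\in\mathcal C$ satisfiable.*

*(i) An equivalent query in normal form can be computed in polynomial time, given an oracle for containment and satisfiability of ELIQs.*

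*(ii) $q$ is uniquely characterisable iff it is safe. If $q$ is in normal form, this holds iff $q$ has no lone conjuncts.*

*(iii) If $q$ is safe, an exponential-size unique characterisation can be computed from $\mathcal O$ and $q$.*

In particular, for satisfiable $r\not\equiv_{\mathcal O}\top$,
$$\Diamond r\text{ is uniquely characterisable}\quad\text{iff}\quad r\text{ is not meet-reducible.}\tag{1}$$
The input of our decision problem is an ontology and a satisfiable $q\in\mathcal C$.

**Lemma 1.** *Let $r$ be satisfiable wrt $\mathcal O$.*

*(i) $r$ is meet-reducible iff $r\not\equiv_{\mathcal O}\top$ and $r$ is equivalent to a finite conjunction of strictly weaker ELIQs. These can be taken to be factors.*

*(ii) Adding $A\equiv p$ to $\mathcal O$, for an ELIQ $p$ and a fresh name $A$, does not affect meet-reducibility of $r$.*

*Proof.* (i) A shortest such conjunction has at least two conjuncts, and we split off one of them. The converse is immediate, and factors of strictly weaker ELIQs are strictly weaker. (ii) Every model of $\mathcal O$ expands to a model of $A\equiv p$, and $A$ can be replaced by $p$ in any decomposition of $r$. ∎

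## 4 Flagged Ontologies

In both lower bounds, one conjunct of a decomposition will spell out a computation, which the ontology checks using auxiliary concept names. The conjunct must be prevented from simply asserting these names. We arrange that asserting any of them raises a flag, and that a useful conjunct must leave the flag down.

An $\mathcal{ALCI}$ ontology $\mathcal O$ is *flagged* if it has a concept name $B$, a role name $S$ and a set of *hidden* concept names such that:

- **(f1)** $\mathcal O$ contains $X\sqsubseteq B$ for every hidden $X$, and $\exists R.B\sqsubseteq B$ for every role $R$ over its signature, including $S$ and $S^-$;
- **(f2)** $S$ occurs in no other axiom;
- **(f3)** the one-element interpretation in which $B$ is true and all other symbols are empty is a model of $\mathcal O$.

By (f1), $B$ spreads through connected components. Hence an ELIQ $d$ over the signature of $\mathcal O$ with $d\not\models_{\mathcal O}B$ contains neither $B$ nor a hidden name.

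**Lemma 2.** *Let $\mathcal O$ be flagged and let $e$ be a satisfiable $S$-free ELIQ over its signature with $e\models_{\mathcal O}B$. Then $\exists S.e$ is satisfiable and not equivalent to $\top$. It is meet-reducible iff there is an $S$-free ELIQ $d$ with*
$$e\models_{\mathcal O}d,\qquad d\not\models_{\mathcal O}B,\qquad d\land B\models_{\mathcal O}e.\tag{2}$$
*For any such $d$, we have $\exists S.e\equiv_{\mathcal O}B\land\exists S.d$, and both conjuncts are strictly weaker than $\exists S.e$.*

We call such a $d$ a *witness* for $e$.

## 5 Undecidability for $\mathcal{ALC}$

**Theorem 2.** *Unique characterisability wrt $\mathcal{ALCHI}$ ontologies is $\Pi^0_1$-complete. It is $\Pi^0_1$-hard already*

*(i) for a fixed $\mathcal{ALC}$ ontology $\mathcal O_M$ and queries $\Diamond r$ with $r$ an ELIQ;*

*(ii) for $\mathcal{ALCI}$ ontologies and the fixed query $\Diamond A$.*

Meet-reducibility is recursively enumerable, so the upper bound follows from Theorem 1. For hardness we use deterministic two-counter machines. In a non-halting state, such a machine tests both counters for zero. Depending on the outcome, it changes state and adds $-1$, $0$ or $1$ to each counter, keeping both non-negative.

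For every r.e. set $X$, some such machine halts from the counter values $(2^x,0)$ iff $x\in X$ (Minsky 1967). Fix a machine $M$ for a $\Sigma^0_1$-complete set $X$ of even numbers, with non-halting initial state $s_0$. Below, $n$ ranges over the powers of $4$, so $n\equiv1\pmod 3$. We say that $M$ *halts on $n$* if it halts from $(s_0,n,0)$.

Let $\lambda(0)=0$ and, for $k>0$, let $\lambda(k)\in\{1,2,3\}$ be congruent to $k$ modulo 3. The *sketch* of a configuration $(s,k^1,k^2)$ is $(s,\lambda(k^1),\lambda(k^2))$. All initial configurations have the sketch $c_0=(s_0,1,0)$. Write $c\to c'$ if some step of $M$ leads from a configuration with sketch $c$ to one with sketch $c'$. A sketch determines the instruction to be applied, and a number in $\{-1,0,1\}$ is determined by its residue modulo 3. Therefore:

> (∗) If two configurations have sketches $c\to c'$ and their values differ by at most 1 in each counter, then the second is the successor of the first.

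**The ontology.** Let $i\in\{1,2\}$ range over counters and $\pi\in\{0,1\}$ over parities, and write $[j]=j\bmod2$. Abbreviate $\exists Q.\exists Q^-.p$ by $\langle p\rangle$. Write $z\sim z'$ if $z$ and $z'$ have a common $Q$-successor. A computation will be represented by a sequence $z_0\sim z_1\sim\dots\sim z_m$, in which $z_j$ satisfies $\exists P^k.A^i_{[j]}$ when counter $i$ has value $k$ at step $j$.

The ontology $\mathcal O_M$ consists of the axioms in (f1) and two further groups. The first is:

- **(g1)** $\exists Q.G\sqsubseteq G$ and $\exists Q^-.G\sqsubseteq G$;
- **(g2)** $G\sqcap E_\pi\sqsubseteq H_\pi$ and $H_\pi\sqsubseteq A^1_\pi\sqcap A^2_\pi\sqcap\exists P.H_\pi$;
- **(g3)** $G\sqcap I\sqsubseteq F_1\sqcup F_2$ and $F_i\sqsubseteq J\sqcap A^{3-i}_0\sqcap A^{3-i}_1\sqcap\exists P.F_i$;
- **(g4)** $F_i\sqcap\neg A^i_\pi\sqsubseteq A^i_{1-\pi}\sqcap\forall P.A^i_{1-\pi}$.

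The second group verifies sketches once the flag is raised. Here $a\in\{0,1,2,3\}$, and $L_{\pi,c}$ stands for $L^1_{\pi,a_1}\sqcap L^2_{\pi,a_2}$ when $c=(s,a_1,a_2)$.

- **(v1)** $B\sqcap A^i_\pi\sqsubseteq L^i_{\pi,0}$ and $\exists P.L^i_{\pi,a}\sqsubseteq L^i_{\pi,\lambda(a+1)}$;
- **(v2)** $B\sqcap J\sqcap A^1_0\sqsubseteq N$ and $\exists P.N\sqsubseteq N$;
- **(v3)** $L_{\pi,c}\sqsubseteq V_{\pi,c}$, if the state of $c$ is halting;
- **(v4)** $\exists Q^-.V_{\pi,c}\sqsubseteq W_{\pi,c}$ for all $c$, and $L_{\pi,c}\sqcap\exists Q.W_{1-\pi,c'}\sqsubseteq V_{\pi,c}$ for $c\to c'$;
- **(v5)** $N\sqcap V_{0,c_0}\sqsubseteq G$.

All concept names other than $B,I,J,E_\pi,A^i_\pi$ are hidden. Then $\mathcal O_M$ is flagged. Inverses occur only in axioms $\exists R^-.X\sqsubseteq Y$, which we read as $X\sqsubseteq\forall R.Y$, so $\mathcal O_M$ is in $\mathcal{ALC}$. Inspecting the left-hand sides gives:

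> (∗∗) Every interpretation in which $B$ and all hidden names are empty is a model of $\mathcal O_M$.

In this section and in Section 7, $\models$ stands for $\models_{\mathcal O_M}$.

**The queries.** We set
$$u_n=I\land\big\langle E_0\land\exists P^n.(J\land A^1_0)\big\rangle\land\langle E_1\rangle,\qquad e_n=G\land u_n,\qquad r_n=\exists S.e_n.$$
Denote the root of $\hat u_n$ by $y$ and its $E_\pi$-element by $x_\pi$. Then $x_0\sim y\sim x_1$, but $x_0\not\sim x_1$.

Informally, $x_\pi$ accepts every counter value of parity $\pi$. Of two consecutive elements of a computation, at least one must be mapped to $y$. By (g4), this is possible in every model exactly when their counter values are close.

**Lemma 3.** *The ELIQ $e_n$ is satisfiable. Suppose $e_n\models d$ and $z\sim z'$ in $\hat d$.*

*(i) If $z$ satisfies $\exists P^k.A^i_\pi$ and $z'$ satisfies $\exists P^{k'}.A^i_{1-\pi}$ in $\hat d$, then $|k-k'|\le1$.*

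*(ii) If $z$ satisfies $\exists P^k.(J\land A^1_0)$ in $\hat d$, then $k=n$.*

*Proof.* For $|k-k'|\ge2$, define $\mathcal I_{i,k,k'}$ as follows. Take $\hat u_n$ and attach a fresh infinite $P$-path to each of $y,x_0,x_1$, counting that element as position 0.

- On the path of $x_\pi$, make $H_\pi$, $A^1_\pi$ and $A^2_\pi$ true.
- On the path of $y$, make $F_i$, $J$ and $A^1_0,A^1_1,A^2_0,A^2_1$ true, except for $A^i_0$ at position $k$ and $A^i_1$ at position $k'$.
- Make $B$, $G$, $N$ and all the $L$-, $V$- and $W$-names true everywhere.

Axiom (g4) holds because $|k-k'|\ge2$, and the other axioms are immediate. So this is a model of $\mathcal O_M$ in which $y$ satisfies $e_n$. As $e_n\models d$, there is a homomorphism $h\colon\hat d\to\mathcal I_{i,k,k'}$. Only $y,x_0,x_1$ have $Q$-successors, so $h(z)$ and $h(z')$ are among these three.

(i) By symmetry, let $\pi=0$. Suppose $|k-k'|\ge2$ and use $\mathcal I_{i,k,k'}$. Of the three elements, only $x_0$ satisfies $\exists P^k.A^i_0$ and only $x_1$ satisfies $\exists P^{k'}.A^i_1$. This contradicts $h(z)\sim h(z')$.

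(ii) Use $\mathcal I_{1,k,k+2}$. Again $h(z)=x_0$, and the only $J$-element reachable from $x_0$ along $P$ is at distance $n$. ∎

**Lemma 4.** *$e_n$ has a witness iff $M$ halts on $n$.*

*Proof.* (⇒) Let $d$ be a witness. It contains no hidden names. Take $\hat d$, make $B$ true everywhere, and form the least extension closed under (v1)–(v4). In the result, $G$, $H_\pi$ and $F_i$ are empty, so it satisfies every axiom except possibly (v5). Since $d\land B\models G$, it must violate (v5). Thus some $z_0$ belongs to $N$ and $V_{0,c_0}$.

Unfolding the derivation of these two facts gives $z_0\sim\dots\sim z_m$, sketches $c_0\to\dots\to c_m$ with states $s_0,\dots,s_m$, and numbers $k$ and $k^i_j$ such that:

- $s_m$ is halting, and so $m\ge1$;
- $z_j$ satisfies $\exists P^{k^i_j}.A^i_{[j]}$ in $\hat d$, and $(s_j,k^1_j,k^2_j)$ has sketch $c_j$;
- $z_0$ satisfies $\exists P^k.(J\land A^1_0)$ in $\hat d$.

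Lemma 3 yields $|k^i_j-k^i_{j+1}|\le1$, $k=n$ and $|n-k^1_1|\le1$. Hence $|k^1_0-n|\le2$. Both $k^1_0$ and $n$ are congruent to 1 modulo 3, so $k^1_0=n$. Also $k^2_0=0$, by the definition of $c_0$. By (∗), the configurations $(s_j,k^1_j,k^2_j)$ form a halting computation on $n$.

(⇐) Let $(s_j,k^1_j,k^2_j)$, for $j\le m$, be the halting computation on $n$. Put
$$t_j=\exists P^{k^1_j}.A^1_{[j]}\land\exists P^{k^2_j}.A^2_{[j]},$$
add the conjunct $\exists P^n.(J\land A^1_0)$ to $t_0$, and let
$$d=u_n\land\langle t_0\land\langle t_1\land\dots\land\langle t_m\rangle\dots\rangle\rangle.$$
By (∗∗), $d\not\models B$. In any model in which $d\land B$ is satisfied, $B$ holds throughout the image of $\hat d$. Axioms (v1)–(v4) then give $N$ and $V_{0,c_0}$ at the element matching $t_0$, and (v5) and (g1) give $G$ at the root. So $d\land B\models e_n$.

It remains to show $e_n\models d$. Take any model with an element $y$ satisfying $e_n$, and let $x_0,x_1$ be the elements provided by $u_n$. By (g1) and (g2), $x_\pi$ is in $H_\pi$. Together with $u_n$, this shows that $x_{[j]}$ satisfies $t_j$ for every $j$.

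By (g3), for some $i$ there is an infinite $P$-path $y=y_0,y_1,\dots$ inside $F_i$. Call $j$ *good* if $y_{k^i_j}$ is in $A^i_{[j]}$. If $j$ is good, then $y$ satisfies $t_j$, because $J$, $A^{3-i}_0$ and $A^{3-i}_1$ hold along the whole path and $k^1_0=n$. Of any two consecutive indices at least one is good: otherwise (g4) fails at the smaller of their two positions, which differ by at most 1.

Put $z_j=y$ if $j$ is good, and $z_j=x_{[j]}$ otherwise. As $y\sim y$ and $y\sim x_\pi$, we have $y\sim z_0\sim\dots\sim z_m$. Thus $y$ satisfies $d$. ∎

By Lemmas 2–4 and (1), $\Diamond r_n$ is uniquely characterisable wrt $\mathcal O_M$ iff $M$ does not halt on $n$. This proves Theorem 2 (i). For (ii), add $A\equiv r_n$ to $\mathcal O_M$ and apply Lemma 1 (ii).

## 6 Horn Ontologies

The proof above compares unbounded counters by mapping the same query differently into different models. A Horn ontology has a single tree-shaped canonical model. A query can still walk up and down this tree, which gives it the power of one stack.

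**Theorem 3.** *Unique characterisability wrt $\mathcal{ELHI}$ ontologies is 2ExpTime-complete. Hardness holds already for $\mathcal{ELI}$ ontologies without $\bot$ and the fixed query $\Diamond A$.*

For the upper bound, we reduce meet-reducibility to pushdown games whose control states are pairs of types. For the lower bound, we use Lemma 2 with witnesses that describe accepting runs of alternating auxiliary pushdown automata.

Flags need inverse roles in order to travel from the root into a branch. Without them, it suffices to look for conjuncts among the expressions already present.

**Theorem 4.** *Let $\mathcal O$ be an $\mathcal{ELH}$ ontology and $r\not\equiv_{\mathcal O}\top$ an ELIQ. Let $r^\circ$ be the conjunction of those factors of $r$ and subconcepts of $\mathcal O$ that are strictly weaker than $r$. Then $r$ is meet-reducible iff $r^\circ\models_{\mathcal O}r$. Consequently, unique characterisability wrt $\mathcal{ELH}$ ontologies is in PTime.*

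## 7 Exact Learnability

We use the learning model of Jung et al. (2024), without any resource bound. A *learner* is an algorithm that is given $\mathcal O$ and one positive example for the target query, consistent with $\mathcal O$. It may ask whether examples of its choice are positive. It *learns* a class if, for each target in the class, it halts and returns an equivalent query.

For $\mathcal{ELHI}$ ontologies, Theorem 3 makes the enumeration algorithm of Jung et al. (2024, Theorem 14) applicable to safe queries. The learner lists, by size, the safe queries over the symbols of $\mathcal O$ and the initial example, and tests their characterisations until one is confirmed. The total size of the examples used is exponential. For $\mathcal{ALC}$, neither this nor any other method works.

**Theorem 5.** *No algorithm learns the class of queries that are safe wrt $\mathcal O_M$, even if targets use only symbols of $\mathcal O_M$.*

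*Proof.* Suppose there is such a learner. Run it with the initial example $\emptyset\,\hat r_n$, and answer its membership queries according to $\Diamond r_n$. These answers are computable. We show that the run halts iff $M$ does not halt on $n$. This makes a $\Pi^0_1$-complete set recursively enumerable, which is impossible.

If $M$ does not halt on $n$, then $\Diamond r_n$ is safe, so the run halts.

Suppose $M$ halts on $n$. Take a witness $d$ for $e_n$ and put $p=\exists S.d$. By Lemma 2, $r_n\equiv B\land p$ and neither of $B,p$ entails the other. Moreover, neither is meet-reducible:

- By (f3), the only factor entailed by $B$ is $B$ itself.
- Let $p$ be equivalent to a conjunction $f$ of factors. By (∗∗), $\hat p$ is a model of $\mathcal O_M$, so $f$ contains neither $B$ nor hidden names. Then $\hat f$ is a model too, and $p$ holds at its root. As $d$ is $S$-free, the match stays within a single factor of $f$. That factor entails $p$.

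For $m\ge1$, consider the query
$$q_m=\Diamond(B\land\Diamond_r(p\land\Diamond_r(B\land\dots\land\Diamond_rp)))$$
in which $B$ and $p$ alternate and occur $m$ times each. It is in normal form and has no lone conjuncts, so it is safe. The instance $\emptyset(\hat B\,\hat p)^m$ is positive for $q_m$ and negative for $q_{m+1}$, so these two queries are not equivalent.

Every positive example for $\Diamond r_n$ is positive for all the $q_m$. Conversely, let $\mathcal D$ be consistent with $\mathcal O_M$ and positive for $q_m$, with $\max(\mathcal D)\le m$. Neither $B$ nor $p$ holds after $\max(\mathcal D)$, so the $2m$ conjuncts of $q_m$ are matched at non-decreasing times in $[1,m]$. Two consecutive ones must be matched at the same time, and $r_n$ holds then. Thus $q_m$ and $\Diamond r_n$ agree whenever $\max(\mathcal D)\le m$.

If the run halted, choose $m\ge1$ bounding $\max(\mathcal D)$ for all the examples asked. The same run would then be a legitimate run for both safe targets $q_m$ and $q_{m+1}$. Its output cannot be equivalent to both. So the run does not halt. ∎

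It follows that the safe queries have no *effective syntax* wrt $\mathcal O_M$: no r.e. set of safe queries contains an equivalent of each of them. Otherwise Theorem 1 (iii) and enumeration would give a learner. So the assumption of an effective syntax in Theorem 14 of Jung et al. cannot be dropped, and it fails for safe queries under $\mathcal{ALC}$.

## 8 Outlook

We close with three questions.

1. With functional roles, the ELIQs themselves may lack unique characterisations, so safety is no longer the whole story. Is unique characterisability decidable for $\textit{DL-Lite}_{\mathcal F}$ or $\mathcal{ELIF}$?
2. The queries $r_n$ use inverse roles. What is the complexity for $\mathcal{ALC}$ if all domain queries are $\mathcal{EL}$-concepts?
3. Can Theorem 5 be obtained with an ontology under which all safe queries have characterisations of polynomial size?

## A Proofs for Section 4

*Proof of Lemma 2.* By (f1) and (f2), the following operations preserve both being a model of $\mathcal O$ and the truth of $S$-free concepts:

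- taking disjoint unions;
- restricting a model to its $B$-elements;
- deleting $S$-edges;
- adding $S$-loops, or $S$-edges between $B$-elements.

For a model $\mathcal I$ and $y\in e^{\mathcal I}$, define $\mathcal I^+$ by restricting $\mathcal I$ to $B^{\mathcal I}$ and adding a fresh element $x$ with only the facts $B(x)$ and $S(x,y)$. By (f3), $\mathcal I^+$ is a model, and $x$ satisfies $\exists S.e$. Condition (f3) also gives $B\not\models_{\mathcal O}\exists S.e$, so $\exists S.e\not\equiv_{\mathcal O}\top$.

(⇐) Let $d$ be a witness. Since $B$ crosses $S$-edges in both directions, (2) gives $\exists S.e\equiv_{\mathcal O}B\land\exists S.d$. We have seen that $B$ is strictly weaker. Take a model with an element satisfying $d$ but not $B$, and add an $S$-loop there. This shows $\exists S.d\not\models_{\mathcal O}B$, so $\exists S.d$ is strictly weaker too.

(⇒) Let $\exists S.e\equiv_{\mathcal O}f_1\land\dots\land f_m$ with strictly weaker factors $f_j$. Each $f_j$ holds at $x$ in every $\mathcal I^+$. Hence it is either $B$ or of the form $\exists S.p_j$ with $p_j$ true at $y$. In the latter case, obtain $d_j$ from $p_j$ by replacing all maximal subqueries $\exists S.p$ and $\exists S^-.p$ by $\top$. Then $d_j$ holds at $y$ in $\mathcal I^+$, and so in $\mathcal I$. As $\mathcal I$ and $y$ were arbitrary, $e\models_{\mathcal O}d_j$.

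Suppose $d_j\land B\models_{\mathcal O}e$ for some $j$. Then $d_j\not\models_{\mathcal O}B$, as otherwise $f_j\models_{\mathcal O}\exists S.e$. So $d_j$ is a witness.

Otherwise, for each $d_j$ there is a model $\mathcal I_j$, with $B$ true everywhere, and an element $y_j$ satisfying $d_j$ but not $e$. Form the disjoint union of the $\mathcal I_j$ and one model $\mathcal I^+$, and interpret $S$ on it as the total relation. Every subquery of $p_j$ holds somewhere in $\mathcal I^+$, so all the subqueries removed from $p_j$ now hold everywhere. Thus $y_j$ satisfies $p_j$, and it still does not satisfy $e$.

Finally, add a fresh element with only the label $B$ and with $S$-edges to exactly the $y_j$. The result is a model in which this element satisfies all the $f_j$ but not $\exists S.e$, a contradiction. ∎

## B Proofs for Section 6

### B.1 Proof of Theorem 3: Upper Bound

By Theorem 1, it suffices to decide in 2ExpTime whether a satisfiable ELIQ $r$ is meet-reducible. All ELIQs below are over the signature of $\mathcal O$ and $r$.

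**Types.** Let $\mathit{cl}$ be the set of subconcepts of $\mathcal O$ and $r$. A *type* is a set $\mathit{tp}(y)=\{C\in\mathit{cl}\mid y\in C^{\mathcal I}\}$, for an element $y$ of a model $\mathcal I$ of $\mathcal O$. Define an interpretation $\mathcal K$ on the types. Put $t\in A^{\mathcal K}$ iff $A\in t$, and $(t,t')\in P^{\mathcal K}$ iff some model has a $P$-edge from an element of type $t$ to one of type $t'$. We can compute $\mathcal K$ in exponential time by $\mathcal{ALCHI}$ satisfiability tests.

By induction, $t\in C^{\mathcal K}$ iff $C\in t$, for all $C\in\mathit{cl}$. So $\mathcal K$ is a model of $\mathcal O$. Since $\mathit{tp}$ maps every model homomorphically into $\mathcal K$, for every ELIQ $p$ we have
$$p\models_{\mathcal O}r\quad\text{iff}\quad p^{\mathcal K}\subseteq r^{\mathcal K}.\tag{3}$$

Let $T^-$ be the set of types not containing $r$. Call a pair $(t,t')$ *separable* if some ELIQ $p$ with $r\models_{\mathcal O}p$ holds at $t$ and fails at $t'$ in $\mathcal K$. By (3), a consequence of $r$ is strictly weaker iff it holds at some $t\in T^-$, and a conjunction entails $r$ iff it fails at every $t'\in T^-$. By Lemma 1 (i), therefore, $r$ is meet-reducible iff $T^-\neq\emptyset$ and for each $t'\in T^-$ there is $t\in T^-$ with $(t,t')$ separable. It remains to decide separability.

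**The canonical model.** The direct product of two models of $\mathcal O$ is a model, and in it $\mathit{tp}(y,y')=\mathit{tp}(y)\cap\mathit{tp}(y')$. Hence the set of types and each relation $R^{\mathcal K}$ are closed under componentwise intersection. So there is a least type $t_0$ containing $r$. Likewise, for $\exists R.C\in t$, there is a least type $\mathit{suc}(t,\exists R.C)$ among the $R^{\mathcal K}$-successors of $t$ that contain $C$.

The elements of $\mathcal U$ are the words $w=t_0(C_1,t_1)\dots(C_k,t_k)$ in which $C_{j+1}\in t_j$ is an existential restriction and $t_{j+1}=\mathit{suc}(t_j,C_{j+1})$. Write $\mathit{last}(w)=t_k$. The concept names true at $w$ are those in $\mathit{last}(w)$. The edge from $w$ to $w(\exists R.C,t)$ carries all roles $R'$ that the role inclusions of $\mathcal O$ imply for $R$.

The map $\mathit{last}$ is a homomorphism into $\mathcal K$, so $w\in C^{\mathcal U}$ implies $C\in\mathit{last}(w)$ for $C\in\mathit{cl}$. The converse follows by induction on $C$. Thus $\mathcal U$ is a model of $\mathcal O$ whose root satisfies $r$.

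Given a model $\mathcal I$ and $y\in r^{\mathcal I}$, we build a homomorphism $h\colon\mathcal U\to\mathcal I$ with $h(t_0)=y$ and $\mathit{last}(w)\subseteq\mathit{tp}(h(w))$ for all $w$. Send $w(\exists R.C,t)$ to any $R$-successor $y'$ of $h(w)$ that satisfies $C$. Intersecting $(\mathit{last}(w),t)$ with $(\mathit{tp}(h(w)),\mathit{tp}(y'))$ gives $(\mathit{last}(w),t\cap\mathit{tp}(y'))\in R^{\mathcal K}$. So $t\subseteq\mathit{tp}(y')$ by minimality of $t$. Consequently, $r\models_{\mathcal O}p$ iff $t_0\in p^{\mathcal U}$.

**The game.** Let $\mathit{Win}$ be the least set containing a triple $(t,t',w)$ whenever one of the following holds:

- some concept name is in $t\cap\mathit{last}(w)$ but not in $t'$;
- for some $R$, $(t,t_1)\in R^{\mathcal K}$ and $(w,w_1)\in R^{\mathcal U}$, we have $(t_1,t_1',w_1)\in\mathit{Win}$ for all $t_1'$ with $(t',t_1')\in R^{\mathcal K}$.

Then $(t,t',w)\in\mathit{Win}$ iff some ELIQ holds at $t$ and $w$ and fails at $t'$. From left to right, use induction on the definition: in the second clause take $\exists R.\bigwedge_{t_1'}p_{t_1'}$, where $p_{t_1'}$ is the ELIQ for $(t_1,t_1',w_1)$. From right to left, use induction on the ELIQ, choosing a factor that fails at $t'$. Hence $(t,t')$ is separable iff $(t,t',t_0)\in\mathit{Win}$.

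Now view $w$ as a stack. Passing to $w_1$ is a push or a pop, and the available moves depend only on the top symbol. So $\mathit{Win}$ is the winning region of a pushdown reachability game of exponential size, in which one player chooses $R,t_1,w_1$ and the other chooses $t_1'$. Pushdown games can be solved in time exponential in their size (Walukiewicz 2001). There are exponentially many pairs $(t,t')$, so the total time is doubly exponential. ∎

### B.2 Proof of Theorem 3: Lower Bound

A *pushdown program* has $n\ge1$ Boolean variables, an initial valuation $\alpha_0$, a stack alphabet $\Gamma$ and finitely many *rules*. A rule consists of a partial valuation $\beta$, its *guard*, and a set $\Delta$ of at most two *actions*. An action $\delta$ assigns constants to some variables and either pushes or pops a specified $\gamma\in\Gamma$. Write $\delta_i(b)$ for the value of variable $i$ after $\delta$ if it was $b$ before.

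The *accepting* configurations form the least set containing $(\alpha,w)$, for $w\in\Gamma^*$, whenever $\alpha$ satisfies the guard of a rule all of whose actions are executable and lead to accepting configurations.

Deciding whether $(\alpha_0,\varepsilon)$ is accepting is 2ExpTime-hard. Indeed, alternating pushdown automata with an auxiliary tape of polynomial length accept exactly the languages in 2ExpTime (Ladner, Lipton and Stockmeyer 1984). To simulate one on a given input, store its state, head positions, tape and top stack symbol in the variables. Simulate a move that leaves the stack unchanged by a push followed by a pop.

**The ontology.** We use concept names $I$, $X_{i,b}$, $D_\delta$ and $T_j$, with $j$ taken modulo 3, and hidden names $G,H,Y_i,V_j$. Let $R_\delta=P_\gamma$ if $\delta$ pushes $\gamma$, and $R_\delta=P_\gamma^-$ if it pops $\gamma$. For a partial valuation $\beta$, let $X_\beta$ be the conjunction of the $X_{i,\beta(i)}$. The flagged $\mathcal{ELI}$ ontology $\mathcal O$ consists of the axioms in (f1) and:

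- **(a)** $G\sqsubseteq H$, $H\sqsubseteq\exists P_\gamma.H$ for all $\gamma$, and $H\sqsubseteq Z$ for all $Z$ among the $X_{i,b},D_\delta,T_j$;
- **(b)** $X_{i,0}\sqcap X_{i,1}\sqsubseteq B$ and $T_j\sqcap X_{i,b}\sqcap\exists R_\delta.(T_{j+1}\sqcap D_\delta\sqcap X_{i,1-\delta_i(b)})\sqsubseteq B$;
- **(c)** $B\sqcap X_{i,b}\sqsubseteq Y_i$ and, for every rule $(\beta,\Delta)$,
$$Y_1\sqcap\dots\sqcap Y_n\sqcap T_j\sqcap X_\beta\sqcap\textstyle\bigwedge_{\delta\in\Delta}\exists R_\delta.(D_\delta\sqcap V_{j+1})\sqsubseteq V_j;$$
- **(d)** $I\sqcap X_{\alpha_0}\sqcap V_0\sqsubseteq G$.

Its size is polynomial. Let $e=G\land I$. Consider the interpretation $\mathcal S$ on $\Gamma^*$ in which $P_\gamma$ consists of the pairs $(w,w\gamma)$, the names $I$ and $G$ hold only at $\varepsilon$, and all other concept names hold everywhere. It is a model of $\mathcal O$ in which $\varepsilon$ satisfies $e$. We show that $e$ has a witness iff $(\alpha_0,\varepsilon)$ is accepting.

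(⇐) Take a finite tree of configurations that justifies acceptance. Label a node $(\alpha,w)$ at depth $k$ with $X_\alpha$ and $T_k$, and label the root also with $I$. If a node arises from its parent by $\delta$, label it with $D_\delta$ and make it an $R_\delta$-successor of the parent. Let $d$ be the resulting ELIQ.

In any model with an element $y_\varepsilon$ satisfying $e$, the axioms (a) provide $H$-elements $y_w$ with $P_\gamma(y_w,y_{w\gamma})$. Mapping each node $(\alpha,w)$ to $y_w$ shows $e\models_{\mathcal O}d$.

In $\hat d$, the $T_{j+1}$-neighbours of a $T_j$-node are its children, so no left-hand side in (b) is satisfied. Thus $\hat d$ is a model of $\mathcal O$, and $d\not\models_{\mathcal O}B$. Finally, applying (c) from the leaves upwards and then (d) gives $d\land B\models_{\mathcal O}e$.

(⇒) Let $d$ be a witness. As $d\not\models_{\mathcal O}B$, it has no hidden names, and no left-hand side in (b) is satisfied in $\hat d$. As $e\models_{\mathcal O}d$, there is a homomorphism $h\colon\hat d\to\mathcal S$.

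Make $B$ true everywhere in $\hat d$ and form the least extension closed under (c). It satisfies all axioms except possibly (d), and $G$ is empty in it. Since $d\land B\models_{\mathcal O}G$, some $z_0$ satisfies $I\sqcap X_{\alpha_0}\sqcap V_0$.

An element $z$ in $V_j$ is in $T_j$ and in all the $Y_i$. So it carries exactly one of $X_{i,0},X_{i,1}$ for each $i$, which defines a valuation $\alpha_z$. We show by induction on the derivation that $(\alpha_z,h(z))$ is accepting.

Suppose $V_j(z)$ was derived using the rule $(\beta,\Delta)$. Then $\alpha_z$ satisfies $\beta$. For each $\delta\in\Delta$ there is an $R_\delta$-successor $z'$ of $z$ in $D_\delta$ for which $V_{j+1}$ was derived earlier. By (b), $\alpha_{z'}$ results from $\alpha_z$ by $\delta$. By the definition of $\mathcal S$, the stack operation of $\delta$ is executable on $h(z)$ and yields $h(z')$. This completes the induction.

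As $\alpha_{z_0}=\alpha_0$ and $h(z_0)=\varepsilon$, the configuration $(\alpha_0,\varepsilon)$ is accepting.

By Lemmas 1 (ii) and 2 and by (1), $\Diamond A$ is uniquely characterisable wrt $\mathcal O\cup\{A\equiv\exists S.e\}$ iff $(\alpha_0,\varepsilon)$ is not accepting. Hardness follows because 2ExpTime is closed under complement. ∎

### B.3 Proof of Theorem 4

Acyclic conjunctive queries can be evaluated wrt $\mathcal{ELH}$ ontologies in polynomial time (Bienvenu et al. 2013), so containment of ELIQs is in PTime. The complexity bound thus follows from the stated criterion and Theorem 1. If $r^\circ\models_{\mathcal O}r$, then $r$ is meet-reducible by Lemma 1 (i). We prove the converse.

By Lemma 1 (ii), we may introduce a name for every subconcept of $\mathcal O$. Then $\mathcal O$ can be written using role inclusions and axioms of the forms
$$A\sqcap A'\sqsubseteq A'',\qquad A\sqsubseteq\exists P.A',\qquad\exists P.A\sqsubseteq A',$$
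where $A,A',A''$ are names or $\top$.

The *saturation* of an ELIQ $p$ adds to each variable all the concept names entailed there. The usual canonical model $\mathcal U_p$ is obtained from the saturation by closing edges under the role inclusions and attaching a tree to each variable. That tree depends only on the names at the variable, and its edges point away from the variable. The model $\mathcal U_p$ maps homomorphically into every model $\mathcal I$ of $\mathcal O$, sending the root to any given $y\in p^{\mathcal I}$.

Let $r\equiv_{\mathcal O}f_1\land\dots\land f_m$ with strictly weaker $f_j$. If all factors of $r$ are strictly weaker than $r$, we are done. So assume that $r$ is equivalent to one of its factors, and replace it by that factor. Let $g$ be the conjunction of all concept names strictly weaker than $r$. These names occur in $\mathcal O$, so it suffices to show $g\models_{\mathcal O}r$.

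Suppose not. Then $f_0=g$ is strictly weaker as well. Let $\mathcal J$ be the union of $\mathcal U_{f_0},\dots,\mathcal U_{f_m}$ with their roots identified. It maps homomorphically into $\mathcal U_r$, root to root. The names at its root are exactly those in $g$, since every name entailed by some $f_j$ is strictly weaker than $r$.

*Claim 1. $\mathcal J$ is a model of $\mathcal O$.*

The root has the same names as in $\mathcal U_g$, and these include its names in every $\mathcal U_{f_j}$. So the only possible violation is of an axiom $\exists P.A\sqsubseteq A'$ at a predecessor of the root, caused by the root gaining a name.

If the root has a predecessor, then so does the root of $\mathcal U_r$. Hence $r$ has the form $\exists P^-.r'$. Such an $r$ entails only the names entailed by $\top$. To see this, add to $\mathcal U_\top$ an element with all labels, all loops and all edges to the root; the result is a model whose root satisfies $r$. In this case, therefore, no root gains a name. This proves the claim.

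By Claim 1, $r$ holds at the root of $\mathcal J$. So every name entailed by $r$ occurs in $g$. In particular, $r$ is not a name, and has the form $\exists R.r'$.

Saturate $r$ and delete subtrees for as long as equivalence is preserved. Since $g\not\models_{\mathcal O}r$, the result is a saturated query $r^*=g\land\exists R.r''$. Moreover, $\exists R.r''\models_{\mathcal O}g$. For an inverse role $R$, this is because $g\equiv_{\mathcal O}\top$. For a role name $R$, the names at the root of $r$ are derived solely from the names at its child, all of which are kept in $r''$. Thus $\exists R.r''\equiv_{\mathcal O}r$.

*Claim 2. Every root-preserving homomorphism $\hat r^*\to\mathcal U_{r^*}$ is injective.*

Otherwise its image misses some variable $z$ of $r^*$. The image is connected and contains the root of the tree $\mathcal U_{r^*}$, so it misses the whole subtree at $z$. The rest of $\mathcal U_{r^*}$ is the canonical model of $r^*$ with the subtree at $z$ deleted. That smaller query then entails $r^*$, contrary to the choice of $r^*$. This proves the claim.

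Take a root-preserving homomorphism $h\colon\hat r^*\to\mathcal J$. Composing it with a root-preserving homomorphism $\mathcal J\to\mathcal U_{r^*}$ and applying Claim 2 shows that $h$ is injective. So the image of $\hat r''$ avoids the root of $\mathcal J$, and therefore lies in a single $\mathcal U_{f_j}$. Then $f_j\models_{\mathcal O}\exists R.r''\equiv_{\mathcal O}r$, a contradiction. ∎
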